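# Learning ReLU Networks without Linear Separability: Algorithm, Optimality, and Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for training ReLU networks to global optimality usually need a special data model, or a wide and randomly initialized network. Wang, Giannakis, and Chen showed that stochastic gradient descent (SGD) with noise injected into some ReLU activity indicators trains any two-layer network, provided that the data are linearly separable. This paper proves that linear separability is unnecessary. With probability one, their algorithm, *unchanged*, reaches zero hinge loss after finitely many updates on *every training set that the network can fit*. This holds for every width, initialization, step size, and noise variance, without regularization or restarts. The result extends to any depth with all layers trained, when the layers after the first have finite precision and take sign updates. On data that cannot be fit, the iterates attain the minimum training error. Convergence can be exponentially slow, as quantified by upper and lower bounds. Freezing the noise removes this slowdown for two-layer networks of moderate width: under a kernel margin condition, polynomially many updates suffice from any initialization. Generalization bounds are also given.

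## 1 Introduction

Neural networks are trained by local search on non-convex losses, and it is still unclear when such a search must succeed. For a single threshold neuron the answer is classical: whenever some weights classify the data correctly, the Perceptron finds such weights after finitely many corrections [2]. Minsky and Papert asked whether any comparable theorem holds for layered machines [3].

Plain SGD on ReLU networks has no such guarantee. It can stop at a bad local minimum even on linearly separable data [5]. Wang, Giannakis, and Chen [1] removed this obstacle with a small change to the backward pass. They add Gaussian noise inside the activity indicator of each neuron whose output would help the current sample. They proved convergence for two-layer networks on linearly separable data, and left multilayer networks and kernel-based generalizations open.

Linearly separable data do not need a hidden layer, however. The assumption is also central to the proof in [1], where every update advances along one fixed direction built from the linear classifier. On general data there is no such direction, and an update can undo earlier progress. We show that the algorithm converges nonetheless. Our contributions are as follows.

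- **c1)** A Perceptron-type convergence theorem for ReLU networks of any width and depth. Its only assumption on the data is that a solution exists, and it covers the algorithm of [1] verbatim.
- **c2)** A convergence bound independent of the sample size and input dimension, lower bounds showing that exponential behavior is unavoidable, and an example in which adding noise to the weights fails.
- **c3)** A polynomial bound on nonlinearly separable data, valid for every initialization and step size, obtained by changing only how the noise is correlated across iterations.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 presents the algorithm and its analysis. Section 5 treats generalization, and Section 6 concludes. Proofs are in the Appendix.

*Notation:* $\sigma(z)=\max\{0,z\}$ acts entry-wise, and $\Phi$ is the standard Gaussian distribution function. For vectors and matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. The spectral norm is $\|\cdot\|_{\rm op}$.

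## 2 Related Work

Plain SGD fits linearly separable data with two-layer leaky ReLU networks [5], but it can provably miss the global minimum of ReLU networks [5], [6]. On general data, most positive results rely on over-parameterization and random initialization, in either the neural tangent kernel regime [7]–[9] or the mean-field limit [10]. Langevin-type results allow any width, but require a smooth loss and a confining condition such as regularization [11], [12]. Narrow networks can be trained by exponential-time enumeration [13], [14], and training them is NP-hard [4], [14].

The closest result in spirit is due to Rosenblatt [15, Ch. 13], who argued probability-one convergence of a randomized error-correction procedure for perceptrons with one hidden layer of threshold units. We are not aware of a counterpart for backpropagation on ReLU networks.

Our proofs use several known ideas. Lemma 1(a) extends [1, Lemma 1] to deep networks. Lemma 2 is the Perceptron cycling theorem [3], [16]. Following a run of random choices that agree with a fixed solution is familiar from the pocket algorithm [17] and from random walks for satisfiability [18]. The new ingredients are Lemma 1(b), which shows that the injected noise can steer all layers toward an arbitrary solution, and its combination with the cycling theorem. Section 4.4 borrows the margin condition of [8], the pairing of neurons used in [9], and the idea of fixed random activation patterns [19], [20]. Here those patterns enter only the backward pass.

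## 3 Problem Formulation

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and $y_i\in\{-1,1\}$. A network with $H\ge2$ layers of arbitrary widths and parameters $\theta=(W_1,\dots,W_H)$ computes

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(x;\theta)=z_H\in\mathbb R .$$

The matrix $W_1$ is real and unconstrained. We call the entries of $W_2,\dots,W_H$ *deep weights*. Each deep weight $e$ takes values in its own finite alphabet $\mathcal A_e\subset\mathbb R$, such as a fixed-point grid. A singleton alphabet freezes the weight. Let $\Theta$ be the set of admissible parameters. The *two-layer model* of [1] is the case $H=2$, with $k$ hidden neurons and $W_2=v^\top$ frozen.

The hinge loss and the training error are

$$L_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\max\{0,1-y_if(x_i;\theta)\},\qquad \hat R_{\mathcal S}(\theta)=\frac1n\sum_{i=1}^n\mathbb 1\{y_if(x_i;\theta)\le0\}.$$

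We call $\mathcal S$ *realizable* if $\hat R_{\mathcal S}(\theta)=0$ for some $\theta\in\Theta$. Since $f$ is positively homogeneous in $W_1$, this is equivalent to $L_{\mathcal S}(\theta)=0$ for some $\theta\in\Theta$.

The index $i_t$ used at iteration $t$ may depend on the entire past, but it is chosen before the noise of that iteration is drawn. The order is *fair* if almost surely every index is used infinitely often. Cyclic order and independent uniform sampling are both fair.

## 4 Main Results

### 4.1 Algorithm

Call a hidden neuron *favorable* if the signal it receives in the backward pass is non-negative. In the two-layer model this means $yv_j\ge0$, which is the condition under which [1] injects noise. We use the same condition in every layer.

> **Algorithm 1: SGD with randomly perturbed activity indicators.**
>
> **Input:** $\theta^0\in\Theta$, step size $\eta>0$, and noise variance $\gamma^2>0$.
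>
> For $t=0,1,\dots$, set $(x,y)=(x_{i_t},y_{i_t})$ and run the forward pass. If $yf(x;\theta^t)\ge1$, change nothing. Otherwise the iteration is a *violation*, and the following steps are performed.
>
> 1. Set $\delta_H=y$. For $l=H-1,\dots,1$, compute
> $$b_l=W_{l+1}^\top\delta_{l+1},\qquad g_{l,j}=\mathbb 1\{z_{l,j}+\epsilon_{l,j}\ge0\},\qquad \delta_{l,j}=g_{l,j}b_{l,j},$$
> where $\epsilon_{l,j}\sim\mathcal N(0,\gamma^2)$ if $b_{l,j}\ge0$, and $\epsilon_{l,j}=0$ otherwise.
> 2. Update $W_1\leftarrow W_1+\eta G$, where $G=\delta_1x^\top$.
> 3. For each non-frozen deep weight $(W_l)_{pj}$, draw $\epsilon\sim\mathcal N(0,\gamma^2)$. If $z_{l-1,j}+\epsilon\ge0$, move the weight to the adjacent element of its alphabet in the direction $\operatorname{sgn}(\delta_{l,p})$. It stays put if $\delta_{l,p}=0$ or there is no such element.
>
> All Gaussian draws are independent.

*Remark 1.* In the two-layer model, Step 3 is empty, and this is exactly Algorithm 1 of [1].

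*Remark 2.* Without noise, the derivative of $yf$ with respect to $(W_l)_{pj}$ has sign $\operatorname{sgn}(\delta_{l,p})\mathbb 1\{z_{l-1,j}>0\}$. Step 3 is therefore sign-SGD with a perturbed activity indicator. Noise enters only through indicators, and the forward pass is exact.

### 4.2 Convergence analysis

Let $\nu$ be the total number of violations, which bounds the number of non-zero updates. Let $N$ be the number of hidden neurons plus the number of non-frozen deep weights, and define

$$D=\sum_e(|\mathcal A_e|-1),\qquad M=\max_{\Theta}\prod_{l=2}^H\|W_l\|_{\rm op},\qquad C=\max_{\Theta}\max_{1\le m<H}\prod_{l=2}^m\|W_l\|_{\rm op}.$$

Then $\|G\|\le M$, and every hidden neuron has $|z_{l,j}|\le C\|W_1\|$. In the two-layer model, $N=k$, $D=0$, $M=\|v\|$, and $C=1$.

**Theorem 1 (Optimality).** *Fix any training set, architecture, alphabets, initialization $\theta^0$, step size $\eta>0$, and noise level $\gamma>0$.*

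1. *There is $R<\infty$ such that $\|W_1^t\|\le R$ for all $t$, all orders, and all noise realizations.*
2. *If $\mathcal S$ is realizable and the order is fair, then almost surely Algorithm 1 makes finitely many updates and ends at a point with $L_{\mathcal S}=0$. Moreover, $\nu$ has a geometric tail, so $\mathbb E\nu<\infty$.*
3. *For any $\mathcal S$, under independent uniform sampling, almost surely $\hat R_{\mathcal S}(\theta^t)=\min_\Theta\hat R_{\mathcal S}$ for infinitely many $t$, and*
$$\liminf_{t\to\infty}L_{\mathcal S}(\theta^t)\le\inf_\Theta L_{\mathcal S}+\eta M^2/2 .$$

Realizability is clearly necessary for part 2, so the assumption on the data cannot be weakened. No spare neurons are needed, and $\gamma$ may be arbitrarily small. The inequality in part 3 is the usual guarantee of the constant-step subgradient method on a convex loss. Here it holds for a non-convex loss on arbitrary data.

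Finite alphabets lose nothing once they are fine enough.

**Corollary 1.** *Suppose that a network of the given widths with arbitrary real weights has zero training error. Then for every sufficiently large integer $m$, Algorithm 1 with alphabets $\{-1,-1+\frac1m,\dots,1\}$ and a fair order almost surely reaches zero loss. This holds from every initialization, including the all-zero one.*

Indeed, positive rescaling of the layers brings all deep weights into $[-1,1]$ without changing any prediction. By continuity, rounding to a fine grid preserves the $n$ strict inequalities $y_if(x_i;\theta)>0$.

One might expect any persistent noise to give Theorem 1. Noise added to the weights does not.

**Proposition 1.** *There is a network with frozen deep weights and a realizable set of one sample with the following property. For all $\eta,\gamma,\alpha>0$, there is an initialization from which the recursion*
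$$W_1^{t+1}=W_1^t-\eta\nabla L_{\mathcal S}(W_1^t)+\gamma\xi^t,$$
*with independent standard Gaussian $\xi^t$, keeps $L_{\mathcal S}\ge1$ forever with probability at least $1-\alpha$.*

The constants in Theorem 1 depend on the data and can be very large. The next bound is explicit, and involves neither $n$ nor $d$.

**Theorem 2 (Dimension-free bound).** *Suppose that $L_{\mathcal S}(\theta^*)=0$ for some $\theta^*\in\Theta$ with $\|W_1^*\|\le B$, and put*
$$T=(M^2+2/\eta)B^2+2D(1+MB).$$
*If $W_1^0=0$ and $\gamma\ge2C\sqrt{T(\eta^2M^2+2\eta)}$, then for every order,*
$$\mathbb P(\nu\le T)\ge4^{-N(T+1)} .$$
*With a fair order, restarting whenever a run exceeds $T$ violations thus reaches zero loss after at most $(T+1)4^{N(T+1)}$ violations in expectation.*

For the solution that [1] builds from a linear classifier, $T$ is precisely the bound $T_k^0$ of that paper. For a two-layer network with $v_j=\pm1$, unit rows, and margin $\rho$, the choice $\eta=1/k$ gives $2^{O(k^3/\rho^2)}$ updates. For comparison, the algorithm of [14] for realizable regression takes time $2^{O((k^3/\varepsilon)\log^3(k/\varepsilon))}$, times a polynomial, to reach squared error $\varepsilon$.

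The proofs rest on two facts. First, because the backward pass perturbs only favorable neurons, every update satisfies $\langle G,W_1\rangle<1$. As there are finitely many possible updates, the iterates stay bounded. The noise therefore never loses its ability to flip an indicator.

Second, suppose that the favorable indicators happen to match those of a solution. Then either some deep weight can move toward that solution, or the first layer makes Perceptron progress toward it. The unfavorable neurons need no guidance, by convexity of $\sigma$. The hidden outputs of the solution need not be guessed either, since only their non-negativity matters.

### 4.3 Lower bound

Call the two-layer model *balanced* if $k$ is even, the first $k/2$ entries of $v$ equal $1/\sqrt k$, and the others equal $-1/\sqrt k$.

**Theorem 3 (Lower bound).**

1. *Let $x_i=(\cos\frac{i\pi}4,\sin\frac{i\pi}4)$ and $y_i=(-1)^i$ for $i=1,\dots,8$. This set is realizable by every balanced model with $k\ge8$. With $W_1^0=0$, uniform sampling, $\gamma\ge2$, and $\eta\le1/64$, Algorithm 1 satisfies*
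$$\mathbb P(\nu\le t)\le(t+1)e^{-1/(32\eta)},\qquad t=0,1,\dots$$
2. *From any graph on $m$ vertices one can build, in polynomial time, a training set that is realizable with $v=(1,1,-1)$ if and only if the graph is 3-colorable. In that case some zero-loss solution has $\|W_1^*\|^2\le81m$.*

By part 1, the $1/\eta$ in the exponent of Theorem 2 is of the right order for fixed $k$, and extra width does not remove the slowdown. Part 2 is a variant of known reductions [4], [14]. It shows that no algorithm fits all realizable sets in expected time polynomial in $B$ and the input size, unless $\mathrm{NP}=\mathrm{RP}$.

### 4.4 Polynomial convergence with frozen noise

The slowdown in Theorem 3(1) arises because fresh noise averages out. For the balanced model and unit-norm inputs, consider instead drawing $u_1,\dots,u_{k/2}\sim\mathcal N(0,I_d)$ independently, *once*. At every iteration, give the favorable one of neurons $j$ and $j+k/2$ the noise

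$$\epsilon=\gamma\,u_j^\top x_{i_t}.\tag{1}$$

For each fixed sample, these variables have the same joint law as in Algorithm 1.

Following [8], say that $\mathcal S$ has *kernel margin* $\mu>0$ if some measurable $\psi:\mathbb R^d\to\mathbb R^d$ with $\|\psi(u)\|\le1$ satisfies

$$\mathbb E_{u\sim\mathcal N(0,I_d)}\big[y_i\,\mathbb 1\{u^\top x_i\ge0\}\,\psi(u)^\top x_i\big]\ge\mu\quad\text{for all }i.\tag{2}$$

A linear margin $\rho$ gives $\mu=\rho/2$. If $\|x_i\pm x_j\|\ge\vartheta$ for all $i\ne j$, then *every* labeling has kernel margin $\vartheta/(100n^3)$ [8, Sec. 5]. The set in Theorem 3(1) has kernel margin $1/(15\pi)$: take $\psi(u)=-\cos(4\varphi)\,u/\|u\|$, where $\varphi$ is the polar angle of $u$.

**Theorem 4 (Efficiency).** *Let the inputs have unit norm and kernel margin $\mu$. Let $\alpha\in(0,1)$, and let the model be balanced with $k\ge256\mu^{-2}\ln(2n/\alpha)$. Put*
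$$B_\mu^2=\frac{528\,d}{\mu^4},\qquad T_\mu=\Big(1+\frac2\eta\Big)B_\mu^2+\frac{4B_\mu\|W_1^0\|}{\eta}.$$
*With probability at least $1-\alpha$, the following holds simultaneously for all initializations, step sizes, and orders. If*
$$\gamma\ge\frac4\mu\sqrt{\|W_1^0\|^2+T_\mu(\eta^2+2\eta)},$$
*then Algorithm 1 with noise (1) makes at most $T_\mu$ violations. With a fair order it ends at zero loss.*

Unlike the guarantees in [7]–[9], this one allows the network to start at zero, with all neurons inactive, or at a bad local minimum. On the eight points of Theorem 3(1), at a sufficiently large constant width and noise level, freezing the noise reduces the number of violations from $e^{\Omega(1/\eta)}$ to $O(1/\eta)$.

## 5 Generalization

Now let $\mathcal S$ be drawn i.i.d. from a distribution $\mathcal D$, and write $R_{\mathcal D}(\theta)=\mathbb P(yf(x;\theta)\le0)$. On realizable data Algorithm 1 is an empirical risk minimizer, so the usual VC bounds apply at any depth. Theorems 2 and 4 give bounds that do not count parameters.

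**Corollary 2.** *Consider the two-layer model with a fair order, and let $\hat\theta$ be the final iterate.*

1. *Suppose that $yf(x;\theta^*)\ge1$ almost surely, with $\|W_1^*\|\le B$. With probability at least $1-\alpha$, the restarted algorithm of Theorem 2 with $\eta=\|v\|^{-2}$ satisfies*
$$R_{\mathcal D}(\hat\theta)\le\frac{12\|v\|B}{\sqrt n}+\sqrt{\frac{\ln(1/\alpha)}{2n}} .$$
2. *Suppose that one $\psi$ satisfies (2) for almost every $(x,y)$, and that $W_1^0,\eta,\gamma$ are fixed in advance. Under the conditions of Theorem 4 and for $n>T_\mu$, with probability at least $1-2\alpha$,*
$$R_{\mathcal D}(\hat\theta)\le\frac{(T_\mu+1)\ln n+\ln(1/\alpha)}{n-T_\mu}.$$

## 6 Conclusions

SGD with perturbed activity indicators finds a zero-loss network whenever one exists. Linear separability affects its speed, but is not needed for convergence. For wide two-layer networks, frozen noise restores polynomial speed under a kernel margin. The results are theoretical, and no numerical tests were run. It remains open whether the finite alphabets and sign updates in the deep layers can be replaced by unconstrained gradient steps, and whether Theorem 4 extends to deep networks.

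## Appendix

### A. Proof of Theorem 1

We use two lemmas, proved in Appendices B and C. For a reference point $\theta^*\in\Theta$, let $z_l^*$ and $h_l^*$ denote its forward pass on the current sample.

**Lemma 1.** *Consider Step 1 of Algorithm 1 at a point $\theta$ and a sample $(x,y)$.*

*(a) For all values of the noise, $\langle G,W_1\rangle\le yf(x;\theta)$.*

*(b) If every favorable neuron has $g_{l,j}=\mathbb 1\{z^*_{l,j}\ge0\}$, then*
$$yf(x;\theta^*)\le\langle G,W_1^*\rangle+\sum_{l=2}^H\sum_{p,j}\delta_{l,p}\,(W_l^*-W_l)_{pj}\,h^*_{l-1,j}.\tag{3}$$

**Lemma 2 (Cycling).** *For every finite set $\mathcal U$ of vectors and every $c\ge0$, there is $K<\infty$ with the following property. Every sequence $w^{t+1}=w^t+u^t$ with $u^t\in\mathcal U$ and $\langle w^t,u^t\rangle\le c$ satisfies $\|w^t\|^2\le\|w^0\|^2+K$.*

**Part 1.** The increment $\eta G$ is determined by the sample, the deep weights, and the indicators. It therefore lies in a finite set. At a violation, Lemma 1(a) gives $\langle W_1,\eta G\rangle<\eta$. Lemma 2 yields the claim with $R^2=\|W_1^0\|^2+K$.

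**Guided violations.** Fix $\theta^*\in\Theta$, and let $B=\|W_1^*\|$. Call a violation *guided* if both of the following hold:

- every favorable neuron has $g_{l,j}=\mathbb 1\{z^*_{l,j}\ge0\}$;
- the indicator in Step 3 equals one exactly for those weights with $\delta_{l,p}(W_l^*-W_l)_{pj}>0$.

Reveal the noise in the order in which the algorithm draws it. The value required of each noisy indicator is then determined before its own noise is drawn. Either value has probability at least $\Phi(-CR/\gamma)$. Conditionally on the past, each violation is thus guided with probability at least

$$q=\Phi(-CR/\gamma)^N>0.\tag{4}$$

A guided violation is of *type I* if some deep weight moves, and of *type II* otherwise.

Measure the distance between the current deep weights and those of $\theta^*$ by the total number of alphabet steps. This distance is at most $D$. Type I decreases it, and type II leaves it unchanged. Hence any run of consecutive guided violations contains at most $D$ of type I.

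In type II, every product $\delta_{l,p}(W_l^*-W_l)_{pj}$ is non-positive; for frozen weights it is zero. Since $h^*_{l-1}\ge0$ for $l\ge2$, inequality (3) gives

$$\langle G,W_1^*\rangle\ge yf(x;\theta^*).\tag{5}$$

**Part 2.** Choose $\theta^*$ with zero loss. By (5), each type II violation increases $\langle W_1,W_1^*\rangle$ by at least $\eta$. This quantity stays in $[-RB,RB]$, so at most $2RB/\eta$ type II violations occur in succession. Every run of guided violations is therefore shorter than

$$J=\lceil(D+1)(2RB/\eta+1)\rceil .$$

Let $\chi_s=1$ if the $s$-th violation is guided or does not exist, and $\chi_s=0$ otherwise. Then $\mathbb P(\chi_s=1\mid\chi_1,\dots,\chi_{s-1})\ge q$. If $\nu\ge mJ$, each of the first $m$ blocks of $J$ consecutive $\chi_s$ contains a zero. Consequently,

$$\mathbb P(\nu\ge mJ)\le(1-q^J)^m .$$

So $\nu$ is almost surely finite, and the iterates are eventually constant. By fairness, every sample is then used without causing a violation. The final loss is thus zero.

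**Part 3.** Let $\mathcal E\subseteq\Theta$ be a target set, and suppose that each $\theta\notin\mathcal E$ is assigned a sample with $yf(x;\theta)<1$. Suppose also that, from any reachable point, iterations that use the assigned sample and are guided must enter $\mathcal E$ within some fixed number $J$ of steps. Given any past, $\mathcal E$ is then visited within $J$ iterations with probability at least $(q/n)^J$. Hence it is almost surely visited infinitely often. Since a guided run has at most $D$ violations of type I, it suffices to bound the number of successive type II violations.

For the training error, let $\theta^*$ minimize $\hat R_{\mathcal S}$, and let $\mathcal I$ be the set of samples it classifies correctly. Scale $W_1^*$ so that $yf\ge1$ on $\mathcal I$. Let $\mathcal E$ consist of all $\theta$ with $yf\ge1$ on $\mathcal I$; these minimize $\hat R_{\mathcal S}$ as well. Assign to each other $\theta$ a violated sample in $\mathcal I$. The bound from part 2 applies unchanged.

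For the hinge loss, fix any $\theta^*\in\Theta$ and $\kappa>0$, and let

$$\mathcal E=\{\theta:L_{\mathcal S}(\theta)\le L_{\mathcal S}(\theta^*)+\eta M^2/2+\kappa\}.$$

If $\theta\notin\mathcal E$, some sample has a loss at $\theta$ that exceeds its loss at $\theta^*$ by more than $\eta M^2/2+\kappa$. Assign this sample to $\theta$. It is violated, and it satisfies $yf(x;\theta^*)-yf(x;\theta)>\eta M^2/2+\kappa$. At a type II violation, (5) and Lemma 1(a) give $\langle G,W_1^*-W_1\rangle>\eta M^2/2+\kappa$. Therefore,

$$\|W_1+\eta G-W_1^*\|^2\le\|W_1-W_1^*\|^2-2\eta\kappa .$$

At most $(R+B)^2/(2\eta\kappa)$ such steps occur in succession. Applying this to a sequence of pairs with $L_{\mathcal S}(\theta^*)\to\inf_\Theta L_{\mathcal S}$ and $\kappa\to0$ completes the proof. ∎

### B. Proof of Lemma 1

For $g\in\{0,1\}$ we have $gz\le\sigma(z)$, with equality if $g=\mathbb 1\{z\ge0\}$.

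(a) A favorable neuron satisfies $b_{l,j}h_{l,j}\ge\delta_{l,j}z_{l,j}$. An unfavorable neuron receives no noise, and satisfies this with equality. Thus, for $1\le l<H$,

$$\delta_{l+1}^\top z_{l+1}=b_l^\top h_l\ge\delta_l^\top z_l .$$

Chaining these inequalities gives $yf(x;\theta)=\delta_Hz_H\ge\delta_1^\top z_1=\langle G,W_1\rangle$.

(b) A favorable neuron now satisfies $b_{l,j}h^*_{l,j}=\delta_{l,j}z^*_{l,j}$. For an unfavorable neuron, multiplying $g_{l,j}z^*_{l,j}\le h^*_{l,j}$ by $b_{l,j}<0$ gives $b_{l,j}h^*_{l,j}\le\delta_{l,j}z^*_{l,j}$. Hence

$$\delta_{l+1}^\top z^*_{l+1}=b_l^\top h_l^*+\delta_{l+1}^\top(W^*_{l+1}-W_{l+1})h_l^*\le\delta_l^\top z_l^*+\delta_{l+1}^\top(W^*_{l+1}-W_{l+1})h_l^* .$$

Summing over $1\le l<H$ gives (3). ∎

### C. Proof of Lemma 2

This classical result is proved here in the form that we use. Call the increase in squared norm over a stretch of the sequence its *gain*. We induct on $|\mathcal U|$, the empty set being trivial. Let $K'\ge0$ bound the gain for all proper subsets of $\mathcal U$. A single step gains at most $a=2c+\max_{u\in\mathcal U}\|u\|^2$. Projecting onto the span of $\mathcal U$ changes neither the gains nor the products $\langle w^t,u^t\rangle$, so assume that all $w^t$ lie in this span.

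Cut the sequence into blocks, each ending as soon as it has used every element of $\mathcal U$. The remainder uses a proper subset, and gains at most $K'$. A block without its last step also uses a proper subset. Any stretch inside a block therefore gains at most $K'+a$.

*Claim: a block with positive gain starts at a point $w$ with $\|w\|\le r$, where $r$ depends only on $\mathcal U$ and $c$.*

Consider any step of such a block. The stretches before and after it each gain at most $K'+a$, so the step gains more than $-2(K'+a)$. Together with $\langle w^t,u^t\rangle\le c$, this bounds $|\langle w^t,u^t\rangle|$ by a constant throughout the block.

List the elements of $\mathcal U$ as $u_1,u_2,\dots$ in order of first use, and let $P_m$ project onto the span of the first $m$. We show inductively that $\|P_mw\|\le r_m$ for constants $r_m$, starting with $r_0=0$. For $m<|\mathcal U|$, let $w'$ be the point at which $u_{m+1}$ is first used. The projected stretch from $P_mw$ to $P_mw'$ satisfies the hypothesis of the lemma with a proper subset. Thus $\|P_mw'\|^2\le r_m^2+K'$, and

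$$\|w'-w\|=\|P_m(w'-w)\|\le2\sqrt{r_m^2+K'} .$$

Since $|\langle w',u_{m+1}\rangle|$ is bounded, so is $|\langle w,u_{m+1}\rangle|$. The inner products of $w$ with $u_1,\dots,u_{m+1}$ are now all bounded, and they determine $P_{m+1}w$ linearly. This gives $r_{m+1}$. There are finitely many orderings of $\mathcal U$, so the claim follows.

By the claim, the squared norm at the end of every block is at most $\max\{\|w^0\|^2,\,r^2+K'+a\}$. We may take $K=r^2+2K'+a$. ∎

### D. Proof of Theorem 2

Expanding the square and using Lemma 1(a) shows that, after $t$ violations,

$$\|W_1\|^2\le\|W_1^0\|^2+t(\eta^2M^2+2\eta).\tag{6}$$

Since $b\sqrt t\le(b^2+t)/2$, we also have

$$t\le a+b\sqrt t\quad\Longrightarrow\quad t\le2a+b^2.\tag{7}$$

Suppose that the first $t$ violations are guided by $\theta^*$. At most $D$ are of type I, and each of these has $\langle G,W_1^*\rangle\ge-MB$. The others have $\langle G,W_1^*\rangle\ge1$ by (5). Hence

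$$\eta\big(t-D(1+MB)\big)\le\langle W_1,W_1^*\rangle\le B\sqrt{t(\eta^2M^2+2\eta)} .$$

By (7), $t\le T$.

At each of the first $\lfloor T\rfloor+1$ violations, (6) gives $|z_{l,j}|\le\gamma/2$ for all hidden neurons. As in (4), each is guided with conditional probability at least $\Phi(-1/2)^N\ge4^{-N}$. So $\chi_1=\dots=\chi_{\lfloor T\rfloor+1}=1$ with probability at least $4^{-N(T+1)}$, and on this event $\nu\le T$. The bound applies to every restart conditionally on the past, which gives the last statement. ∎

### E. Proof of Proposition 1

Take $d=1$, the sample $(1,1)$, and $W_1=w\in\mathbb R^3$. Using $\min\{a,b\}=a-\sigma(a-b)$ twice, choose the frozen layers so that

$$f=4\min_j\sigma(w_j)-\sum_j\sigma(w_j).$$

The point $w=(1,1,1)$ has zero loss. Start at $w^0=-(\beta,\beta,\beta)$ with $\beta>0$. While some coordinate is negative, $L_{\mathcal S}=1+\sum_j\sigma(w_j)$. Almost surely no coordinate is zero, so the gradient exists. Until all three coordinates are non-negative at once, they thus follow independent copies of the chain

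$$a_{t+1}=a_t-\eta\mathbb 1\{a_t>0\}+\gamma\xi_t,\qquad a_0=-\beta .$$

The probability that this ever happens is at most $\sum_tp_t^3$, where $p_t=\mathbb P(a_t\ge0)$. For each $t$, $p_t\to0$ as $\beta\to\infty$. By dominated convergence, it suffices to show that $p_t=O(\ln t/\sqrt t)$ uniformly in $\beta$.

With $\lambda=\eta/\gamma^2$,

$$\mathbb Ee^{\lambda a_{t+1}}\le e^{-\lambda\eta/2}\,\mathbb Ee^{\lambda a_t}+e^{\lambda\eta/2}.$$

So $\mathbb Ee^{\lambda a_t}$ is bounded uniformly in $t$ and $\beta$. Hence $\max_{s\le t}a_s\le r:=2\lambda^{-1}\ln t$, except with probability $O(1/t)$. If in addition $a_t\ge0$, then

$$\gamma(\xi_s+\dots+\xi_{t-1})\ge a_t-a_s\ge-r\qquad\text{for all }s<t .$$

Read backward, these sums of the $\xi$'s form a standard Gaussian random walk that stays above $-r/\gamma$ for $t$ steps. Embed it in a Brownian motion. Except with probability $O(1/t)$, the motion stays within $2\sqrt{\ln t}$ of its starting value on each of the $t$ unit intervals. By the reflection principle, it stays above $-r/\gamma-2\sqrt{\ln t}$ on $[0,t]$ with probability $O(\ln t/\sqrt t)$. ∎

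### F. Proof of Theorem 3

**Part 1.** The positive points are $\pm e_1,\pm e_2$. The negative points are $\pm c_1,\pm c_2$ for another orthonormal basis. The function

$$|c_1^\top x|+|c_2^\top x|-|e_1^\top x|-|e_2^\top x|$$

equals $(\sqrt2-1)y$ on the data and uses four neurons of each sign. This proves realizability.

Let $w_j$ be the rows of $W_1$, and put $\bar w_j=\sqrt k\,w_j/\eta$. Let $\tau$ be the first time that $\frac1k\sum_j\|\bar w_j\|\ge1/\eta$ or $\max_j\|w_j\|\ge1$. Before $\tau$ we have $|f|<1$ on all samples, so every iteration is a violation.

Fix a neuron and a time before $\tau$, and let $\zeta$ be the increment of $\bar w$. Then $\|\zeta\|\le1$. The neuron is favorable on the points $\pm a_1,\pm a_2$ and unfavorable on $\pm a_1',\pm a_2'$, where both pairs are orthonormal bases. Using $2\Phi(s)-1\le s$ for $s\ge0$, and conditioning on the past,

$$8\,\mathbb E[\bar w^\top\zeta]=\sum_{m=1}^2|\bar w^\top a_m|\Big(2\Phi\big(|w^\top a_m|/\gamma\big)-1\Big)-\sum_{m=1}^2|\bar w^\top a_m'|\le\|\bar w\|\Big(\frac{\|w\|}\gamma-1\Big)\le-\frac{\|\bar w\|}2 .$$

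Let $\Delta=\|\bar w+\zeta\|-\|\bar w\|$, so that $|\Delta|\le1$. If $\|\bar w\|\ge16$, then $\Delta\le(2\bar w^\top\zeta+1)/(2\|\bar w\|)$ gives $\mathbb E\Delta\le-1/32$. Since $e^s\le1+s+s^2$ for $|s|\le1$, it follows that $\mathbb Ee^{\Delta/32}\le1$. If $\|\bar w\|<16$, then $e^{\|\bar w\|/32}$ increases by less than one.

Therefore $\Psi_t=\frac1k\sum_je^{\|\bar w_j^t\|/32}$ satisfies $\mathbb E\Psi_{\min\{t,\tau\}}\le1+t$. Moreover, $\Psi_\tau\ge e^{1/(32\eta)}$. Under the first stopping condition this is Jensen's inequality. Under the second it follows from

$$\frac{\sqrt k-1}{32\eta}\ge2(\sqrt k-1)\ge\ln k .$$

Markov's inequality now gives $\mathbb P(\nu\le t)\le\mathbb P(\tau\le t)\le(1+t)e^{-1/(32\eta)}$.

**Part 2.** In $\mathbb R^m$, take the sample $(e_a,1)$ for each vertex $a$, and $((e_a+e_b)/2,-1)$ for each edge $\{a,b\}$.

Given a proper 3-coloring, let column $a$ of $W_1^*$ be $(4,-4,3)$, $(-4,4,3)$, or $(4,4,7)$, according to the color of $a$. The output is $1$ on every vertex sample, and $-1$ or $-3$ on every edge sample. Each column has squared norm at most $81$.

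Conversely, suppose that $W_1$ has zero training error. Color $a$ by the set $\{j\in\{1,2\}:(W_1)_{ja}>0\}$. This set is non-empty because $f(e_a)>0$, so there are three possible colors. If adjacent vertices $a,b$ shared a color, the first two neurons would be affine on the segment $[e_a,e_b]$. Then $f$ would be concave on the segment and positive at its midpoint, a contradiction. ∎

### G. Proof of Theorem 4

Put $m=k/2$ and $A=4/\mu$. Let $\Omega$ have rows $Au_j+\psi(u_j)$ and $Au_j-\psi(u_j)$ in positions $j$ and $m+j$. For a sample $(x,y)$, define

$$s_j=u_j^\top x,\qquad r_j=y\,\psi(u_j)^\top x,\qquad X_j=2r_j\mathbb 1\{s_j\ge0\}-4\cdot\mathbb 1\{|s_j|\le1/A\}.$$

The $X_j$ are independent and lie in $[-6,2]$. By (2), $\mathbb EX_j\ge2\mu-4/A=\mu$. Hoeffding's inequality gives

$$\mathbb P\Big(\sum_jX_j<m\mu/2\Big)\le e^{-m\mu^2/128}\le\frac\alpha{2n}.$$

The chi-square tail bound gives $\mathbb P(\sum_j\|u_j\|^2>2md)\le e^{-md/8}\le\alpha/2$. With probability at least $1-\alpha$, therefore,

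$$\sum_jX_j\ge\frac{k\mu}4\ \text{ for every sample},\qquad \|\Omega\|^2\le k(2A^2d+1)\le\frac{33kd}{\mu^2}.\tag{8}$$

This event depends only on $\mathcal S$ and the $u_j$. Assume that it holds.

Consider one of the first $\lfloor T_\mu\rfloor+1$ violations. Inequality (6) holds for any noise, and $M=1$, so $\|W_1\|\le\gamma/A$. Let $g$ and $g'$ be the indicators of the favorable and unfavorable neurons of pair $j$. This pair contributes

$$g\,(As_j+r_j)-g'(As_j-r_j)$$

to $\sqrt k\,\langle G,\Omega\rangle$. Since $|r_j|\le1$, there are three cases.

- If $s_j>1/A$, then $g=1$ and $As_j-r_j\ge0$. The contribution is at least $2r_j$.
- If $s_j<-1/A$, then $g=0$ and $As_j-r_j\le0$. The contribution is at least $0$.
- If $|s_j|\le1/A$, the contribution is at least $-2\max\{|As_j|,|r_j|\}\ge-2$.

In each case it is at least $X_j$. By (8), the matrix $\Omega'=4\Omega/(\mu\sqrt k)$ satisfies $\langle G,\Omega'\rangle\ge1$ and $\|\Omega'\|\le B_\mu$.

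If $t=\lfloor T_\mu\rfloor+1$ violations occurred, then (6) would give

$$\eta t\le\langle W_1-W_1^0,\Omega'\rangle\le B_\mu\Big(2\|W_1^0\|+\sqrt{t(\eta^2+2\eta)}\Big).$$

By (7) this forces $t\le T_\mu$, a contradiction. Fairness gives zero final loss as before. ∎

### H. Proof of Corollary 2

**Part 1.** Here $T=3\|v\|^2B^2$, so (6) gives $\|\hat W_1\|\le3B$. The output thus lies in the class of networks with $\sum_j|v_j|\|w_j\|\le\Lambda:=3\|v\|B$. By the contraction inequality, this class has Rademacher complexity $\mathfrak R_n\le2\Lambda/\sqrt n$. The margin bound [21, Thm. 5.8] states that, with probability at least $1-\alpha$, every member with $y_if(x_i)\ge1$ for all $i$ has risk at most $2\mathfrak R_n+\sqrt{\ln(1/\alpha)/(2n)}$. The claim follows.

**Part 2.** We use sample compression [22]. Condition on the $u_j$. Every sequence of at most $T_\mu$ indices determines a network, obtained by running the algorithm on those samples in order. There are at most $n^{T_\mu+1}$ such sequences. Each network is independent of the remaining samples, of which there are at least $n-T_\mu$.

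The probability that one of these networks has risk above $\varepsilon$ and zero training error is therefore at most $n^{T_\mu+1}e^{-\varepsilon(n-T_\mu)}$. This equals $\alpha$ when $\varepsilon$ is the stated bound. By Theorem 4, except with probability $\alpha$, the output is one of these networks and has zero training error. ∎
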